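# Linear bandits with unknown link distributions: which probabilistic distortions can be learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A traveller ranks the routes of a network by a weight-distorted value and observes only the total reward of each route taken. Kolla et al. showed that when the noise distribution is known, the weight function does not affect the order of the regret. We ask which weight functions keep this property when the $d$ links have independent rewards with unknown distributions. We prove that regret $\mathrm{poly}(d)\,n^{1-c}$ over $n$ rounds is attainable for some $c>0$ if and only if the weight function is a concave quadratic, $w(p)=p+\lambda p(1-p)$ with $0\le\lambda\le1$. For these weights we give an algorithm with regret $\tilde O(d^{3/2}\sqrt n)$, and a matching lower bound. For strictly convex quadratics, the number of routes $K$ necessarily enters the regret, but only additively. For every other Hölder-continuous weight function, including that of Tversky and Kahneman, some layered networks force regret essentially $\min\{n,\sqrt{Kn}\}$, as if the routes were unrelated. The same classification holds for best arm identification, measured by simple regret.

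## I. Introduction

Linear bandit algorithms rest on the fact that expectations add. When the reward of a route is the sum of the rewards of its links, a few routes reveal the expected reward of all the others. People, however, do not rank gambles by expected value. Rank-dependent utility [2] and cumulative prospect theory [3] describe their choices by passing tail probabilities through a weight function $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. An arm $x$ with nonnegative reward $r$ is then worth

$$\mu_x=\int_0^\infty w\big(\mathbb P(r>z)\big)\,dz. \tag{1}$$

Kolla et al. [1] introduced bandits with this objective. We keep their running example of a traveller who chooses among $K$ routes in a network with $d$ links. Their W-UCB algorithm needs no model of the distributions, but its regret grows with $K$, which can be exponential in $d$. Their W-OFUL algorithm has regret polynomial in $d$ for every $w$, but it must be told the noise distribution. They suggest in a remark that this distribution could be estimated online.

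We ask how that possibility depends on the traveller. Suppose that the links are independent, that each has its own unknown distribution, and that only totals are observed. *For which weight functions does the network structure help?*

One might expect it to help for all of them, since $d$ univariate distributions determine every route. One might instead expect it to help only for the identity, since (1) is otherwise not additive. Both guesses are wrong. The answer turns on the quadratic weights

$$w_\lambda(p)=p+\lambda p(1-p),\qquad -1\le\lambda\le1. \tag{2}$$

### A. Learning with quadratic distortions

Under $w_\lambda$, the value of a route depends only on its mean and on the squared modulus of its characteristic function. At each frequency, the latter is a product over links. Such products cannot be learned uniformly from polynomially many samples, because one vanishing factor conceals the others. For $\lambda\ge0$, however, an optimistic learner needs only lower confidence bounds on them, and these turn out to be cheap.

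The resulting algorithm, Q-OFUL, matches the worst-case regret for expected rewards up to logarithms. It finds a nearly best route from polynomially many samples, although for $\lambda>0$ finding a nearly worst route takes exponentially many. For $\lambda<0$, it pays an additional term that is linear in $K$ and polylogarithmic in $n$.

### B. Limits for all other distortions

We construct links that act as frequency filters, so that one hidden route transmits a frequency that every other route blocks. Convexity of $w$ anywhere rewards the hidden route to second order in the amplitude of this frequency. Any departure of $w$ from a quadratic can be made to reward it to first order. Table I lists the resulting regimes.

**Table I.** Minimax regret, up to factors $K^{o(1)}$, in the setting of Corollary 1.

| Weight function | Minimax regret | Algorithm |
|---|---|---|
| $w_\lambda$ with $0\le\lambda\le1$ | $\sqrt n$ | Q-OFUL |
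| $w_\lambda$ with $-1\le\lambda<0$ | $\sqrt n+\min\{n,K\}$ | Q-OFUL |
| Any other Lipschitz $w$ | $\min\{n,\sqrt{Kn}\}$ | W-UCB [1] |

### C. Related work

For expected rewards, regret polynomial in $d$ under end-to-end feedback is classical [4]–[6]. Nonlinear objectives have been treated when individual link rewards are observed [7], [8]. Saux and Maillard [9] assume that the risk measure is itself linear in the features, and [10] studies routes under a mean–standard deviation objective. The weights (2) give the mean–Gini criterion of Yitzhaki [11]. The Gini deviation appears in unstructured bandits in [12].

The closest work is by Dey, Bhore and Ghosh [13], who take up the remark in [1]. They allow an unknown noise density from a class that is bounded above and below on a common support. They bound the regret through a distributional eluder dimension, which they evaluate for a parametric noise family and a kernel extension. We need no density or complexity assumption. Moreover, an analysis through two-sided confidence widths cannot give our main upper bound (Remark 1). We know of no earlier result that separates weight functions by their dependence on the dimension.

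Several of our tools are borrowed:

- Factorizing characteristic functions over links is standard in network tomography [14] and in offline utility maximization [15].
- The binning argument in Lemma 3 is that of Russo and Van Roy [16]. Weighting features by the local slope is familiar from logistic bandits [17].
- Our filters are bounded, approximate versions of Khinchin's example showing that convolution has no cancellation law [18, Sec. XV.2].
- The testing arguments follow [19] and [20].

Section II gives the model, Section III the algorithm, and Section IV the lower bounds and the classification. Section V translates the results to delays, and Section VI concludes. Full proofs are in the appendices.

## II. Linear bandit model

The learner knows $w$ and a set $\mathcal X\subseteq\{0,1\}^d$ of $K$ arms. Each arm has at most $\ell$ nonzero coordinates, where $1\le\ell\le d$. Playing $x$ reveals only $x^\top Y$, where $Y$ is drawn afresh in each round. The value $\mu_x$ is given by (1), and $\mu_*=\max_x\mu_x$. We use two assumptions.

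**(A1)** For some $H>0$ and $\alpha\in(0,1]$, we have $|w(p)-w(p')|\le H|p-p'|^\alpha$ for all $p,p'$.

**(A2)** The coordinates of $Y$ are independent, with arbitrary unknown distributions on $[0,1]$.

Assumption (A1) is the one made for $K$-armed bandits in [1]. With $\theta=\mathbb EY$, the reward is $x^\top(\theta+(Y-\theta))$. This is the arm-dependent noise model of [1], with unknown bounded marginals replacing the known Gaussian ones.

### A. Regret minimization

If $x_1,\dots,x_n$ are played, the regret is $R_n=\sum_m(\mu_*-\mu_{x_m})$. Let $\mathfrak R_n(w,\mathcal X)$ be the infimum over algorithms of the supremum of $\mathbb ER_n$ over instances satisfying (A2).

### B. Best arm identification

Here the learner recommends an arm $\hat x$ after $n$ rounds. Let $\mathfrak S_n(w,\mathcal X)$ be the minimax value of the simple regret $\mathbb E[\mu_*-\mu_{\hat x}]$. Recommending the arm of a uniformly random round shows that

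$$n\,\mathfrak S_n\le\mathfrak R_n. \tag{3}$$

We bound $\mathfrak R_n$ from above and $n\mathfrak S_n$ from below, so every result covers both objectives.

## III. Linear bandit algorithm for quadratic distortions

Throughout this section, $w=w_\lambda$ and $n\ge2$.

### A. Representing the weight-distorted reward

Let $Q=dn$ and $P=\sqrt{\ell\log Q}$, and let $J$ be the set of odd integers in $[1,n]$. For odd $j$, define

$$t_j=\frac{\pi j}{P},\qquad \omega_j=\frac{8}{\pi^2j^2},\qquad h_j(x)=\big|\mathbb Ee^{\mathrm it_jx^\top Y}\big|^2 .$$

The $\omega_j$ sum to one over all odd $j\ge1$.

**Lemma 1** (*Fourier representation*). Let $\tilde\mu_x=x^\top\theta-\frac{\lambda P}{4}\sum_{j\in J}\omega_jh_j(x)$. Then $|\mu_x-\tilde\mu_x-\lambda P/4|\le(1+P)/n$ for every arm $x$.

*Proof.* See Appendix A-1.

By independence, $h_j(x)=\prod_{i:x_i=1}|\mathbb Ee^{\mathrm it_jY_i}|^2$. We therefore work with the finite class

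$$\mathcal F=\Big\{x\mapsto\prod_{i=1}^d\rho_i^{x_i}\ :\ \rho\in\{1/Q,2/Q,\dots,1\}^d\Big\}.$$

Rounding each factor gives a function $f_j^\circ\in\mathcal F$ such that

$$|h_j(x)-f_j^\circ(x)|\le\zeta_j:=1/n\quad\text{for all }x\in\mathcal X. \tag{4}$$

If $r,r'$ are independent rewards of $x$, then $\cos(t_j(r-r'))$ has mean $h_j(x)$. Two pulls thus supply one regression sample at every frequency.

### B. Regret minimization

**Algorithm 1: Q-OFUL**

*Input:* $\mathcal X,\lambda,n$. Set $D_n=3\sqrt{\ell d\log n}$ and $\beta_j=8\log(n^2|\mathcal F|)+4n\zeta_j^2$.

For epochs $s=1,\dots,\lceil n/2\rceil$:

1. Set $A_s=\ell I+\sum_{i<s}x_ix_i^\top$ and $\hat\theta_s=A_s^{-1}\sum_{i<s}r_ix_i$.
2. For $j\in J$, set
$$\mathcal L_{j,s}(f)=\sum_{i<s}\big(\cos(t_j(r_i-r_i'))-f(x_i)\big)^2,\qquad \mathcal C_{j,s}=\Big\{f\in\mathcal F:\mathcal L_{j,s}(f)\le\min_{\mathcal F}\mathcal L_{j,s}+\beta_j\Big\}.$$
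3. If $\lambda\ge0$, set $\tilde h_{j,s}(x)=\min_{f\in\mathcal C_{j,s}}f(x)$.
4. If $\lambda<0$, let $\hat\phi_{j,s}(x)$ be the average of $e^{\mathrm it_jr_i}$ over the $T_x(s)$ earlier epochs with $x_i=x$. Let $\tau_s(x)=4\log(4Kn^3)/T_x(s)$, and set
$$\tilde h_{j,s}(x)=\min\Big\{\max_{f\in\mathcal C_{j,s}}f(x),\ 2|\hat\phi_{j,s}(x)|^2+2\tau_s(x)\Big\}.$$
The second entry is infinite when $T_x(s)=0$.
5. Choose $x_s$ to maximize
$$I_s(x)=x^\top\hat\theta_s+D_n\|x\|_{A_s^{-1}}-\frac{\lambda P}{4}\sum_{j\in J}\omega_j\tilde h_{j,s}(x).$$
Play it twice, stopping at round $n$, and observe $r_s,r_s'$.

**Theorem 1** (*Regret upper bounds*). Assume (A2) and $w=w_\lambda$. There is a universal constant $C$ such that the following hold.

(a) If $\lambda\ge0$, Q-OFUL satisfies $\mathbb ER_n\le Cd\sqrt{\ell n}\,\log^{3/2}(dn)$.

(b) If $\lambda<0$, it satisfies $\mathbb ER_n\le Cd\sqrt{\ell n}\,\log^{3/2}(dn)+CK\sqrt\ell\,\log^{5/2}(dKn)$.

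(c) If $\lambda\ge0$ and $\mathcal X$ is an arbitrary finite subset of $[0,1]^d$, a variant of Q-OFUL satisfies $\mathbb ER_n\le Cd^{3/2}n^{5/6}\log^{3/2}(dn)$.

*Proof sketch.* Two lemmas drive the analysis. The first is a standard fact about least squares.

**Lemma 2** (*Confidence sets*). With probability at least $1-1/n$, the following holds for all $j\in J$ and all $s$. The set $\mathcal C_{j,s}$ contains $f_j^\circ$, and each of its members $f$ satisfies $\sum_{i<s}(f(x_i)-f_j^\circ(x_i))^2\le4\beta_j$.

**Lemma 3** (*Truncated prediction errors*). Let $T\le n$ and $B\ge1$. Suppose that $f^\circ,f_1,\dots,f_T\in\mathcal F$ and $x_1,\dots,x_T\in\{0,1\}^d$ satisfy $\sum_{i<s}(f_s(x_i)-f^\circ(x_i))^2\le B$ for every $s$. Then

$$\sum_{s=1}^T\min\big\{|f_s(x_s)-f^\circ(x_s)|,\ f^\circ(x_s)\big\}\le1+32\sqrt{Bdn\log Q}.$$

When $\lambda\ge0$, regret comes from underestimating $f_j^\circ$. A nonnegative prediction cannot fall short by more than $f_j^\circ$, so the truncation in Lemma 3 costs nothing. When $\lambda<0$, regret comes from overestimating. Step 4 then enforces the truncation, at a polylogarithmic cost per arm. The full proofs are in Appendix A. ∎

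## IV. Lower bounds and classification

For $b\ge2$ and $L\ge1$, consider a network made of one common link followed by $L$ stages of $b$ parallel links. Let $\mathcal N(b,L)$ be its set of routes, so that $d=bL+1$, $\ell=L+1$ and $K=b^L$.

**Theorem 2** (*Lower bounds*). Assume (A1). Let $\mathcal X=\mathcal N(b,L)$ and $\Lambda=L\log(Kn)$. There is $c_w>0$, depending only on $w$, such that the following hold.

(a) If $n\ge L$, then $n\mathfrak S_n\ge L^{3/2}\sqrt n/(16\pi)$.

(b) If $w$ is not concave, then $n\mathfrak S_n\ge c_w\,\Lambda^{-3/2}\min\{n,K\}$.

(c) If $w$ is not of the form (2), then $n\mathfrak S_n\ge c_w\,16^{-L}\Lambda^{-5/2}\min\{n,\sqrt{Kn}\}$.

*Proof sketch.* Part (a) uses links that differ only by translation. In parts (b) and (c), link densities are smooth envelopes multiplied by periodic patterns. Adding a link multiplies the Fourier coefficients of the patterns, up to an exponentially small error. The common link emits frequency 2, and only a hidden route transmits it.

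In (b), local convexity of $w$ rewards this oscillation. In (c), all routes also transmit frequency 1. A nonzero third derivative of $w$ couples the two frequencies, so the hidden route gains an amount linear in the amplitude. Appendix B gives the full proof, which does not require $w$ to be differentiable. ∎

For $b=2$, part (a) shows that the rate $\tilde O(d^{3/2}\sqrt n)$ from Theorem 1(a) is optimal up to logarithms. Wider networks display all three regimes.

**Corollary 1** (*Three regimes*). Fix a Lipschitz weight function $w$ and $\kappa>0$. Let $\mathcal X=\mathcal N(L,L)$ and $n=\lceil K^\kappa\rceil$. As $L\to\infty$, both $\mathfrak R_n$ and $n\mathfrak S_n$ equal $K^{o(1)}$ times the entry in Table I.

**Corollary 2** (*Classification*). For any measurable weight function $w$, the following are equivalent.

(i) There are $C,c>0$ such that $\mathfrak R_n(w,\mathcal X)\le Cd^Cn^{1-c}$ for all $n$, $d$ and $\mathcal X\subseteq\{0,1\}^d$.

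(ii) The same holds for all finite $\mathcal X\subset[0,1]^d$.

(iii) $w=w_\lambda$ for some $\lambda\in[0,1]$.

*Proof.* See Appendix B-5 for both corollaries.

**Remark 1.** Fix $\lambda>0$, and apply Theorem 2(b) to $w_{-\lambda}$ with $b=2$ and $n=K$. In the instances used there, all routes have the same mean. Since $w_\lambda(p)+w_{-\lambda}(p)=2p$, maximizing under $w_{-\lambda}$ is then the same as minimizing under $w_\lambda$. Thus, for a small constant $c$, finding the worst route under $w_\lambda$ to expected accuracy $cd^{-3}$ takes more than $2^{(d-1)/2}$ samples. Finding the best route to that accuracy takes $\tilde O(d^9)$ samples. No analysis that is indifferent to the sign of the objective can therefore prove Theorem 1(a).

## V. Application to traffic delays

Suppose that $Y_i$ is a delay, so that the reward is $-x^\top Y$. The definition in [1] then gives the value $-\int_0^\infty w(\mathbb P(x^\top Y>z))\,dz$.

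For $w_\lambda$, Q-OFUL applies with the signs of $\hat\theta_s$ and $\lambda$ reversed. On $\mathcal N(b,L)$, replacing each $Y_i$ by $1-Y_i$ turns the value into (1) with the dual weight $1-w(1-p)$, up to an additive constant. The dual of $w_\lambda$ is $w_{-\lambda}$. Our results therefore hold for delays with "concave" and "convex" exchanged.

In both cases, the travellers whose preferences can be learned with polynomial regret are those who add a nonnegative multiple of the Gini deviation to the mean reward. The inverted-S weight of [3] is neither concave nor convex, so Theorem 2(b) and (c) apply to it for gains and for delays. If one weight function must serve for rewards of either sign, only the identity remains.

## VI. Conclusions

With unknown link distributions, the weight function determines whether a large network can be learned from totals. Concave quadratics cost no more than expected value, up to logarithms. Strictly convex quadratics add a cost per route. All other Lipschitz weights can make the routes essentially as hard to learn as unrelated arms.

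These are minimax statements about samples, and the hard instances depend on the horizon. Q-OFUL enumerates $\mathcal X$ and $\mathcal F$, so it is not computationally efficient. We have not determined whether the factor $16^{-L}$ in Theorem 2(c) is needed, whether the exponent $5/6$ is optimal, or the exact rates for non-Lipschitz weights.

## Appendix A. Proofs of the upper bounds

### 1) Proof of Lemma 1

Let $r,r'$ be independent rewards of $x$, with survival function $S$, and let $Z=r-r'$. Since $\mathbb E|Z|=2\int S(1-S)$,

$$\mu_x=x^\top\theta+\tfrac\lambda2\,\mathbb E|Z|.$$

The distance from $z$ to $2P\mathbb Z$ has the absolutely convergent Fourier series

$$\mathrm{tri}(z)=\frac P2\Big(1-\sum_{j\ge1\text{ odd}}\omega_j\cos(t_jz)\Big).$$

It lies in $[0,|z|]$ and equals $|z|$ on $[-P,P]$. Hoeffding's inequality gives $\mathbb P(|Z|>P)\le2e^{-P^2/\ell}=2/Q$. As $|Z|\le\ell\le d$, we obtain $0\le\mathbb E|Z|-\mathbb E\,\mathrm{tri}(Z)\le2/n$.

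The lemma now follows from $\mathbb E\cos(t_jZ)=h_j(x)\in[0,1]$ and $\sum_{j>n}\omega_j\le1/n$. ∎

### 2) Proof of Lemma 2

Fix $j$ and $f$. Put $y_i=f(x_i)-f_j^\circ(x_i)$ and $\xi_i=\cos(t_j(r_i-r_i'))-h_j(x_i)$. Given the past and $x_i$, the variable $\xi_i$ is centered and lies in an interval of length 2. By Hoeffding's lemma, $\exp\sum_{i<s}(y_i\xi_i/4-y_i^2/32)$ is a supermartingale.

Ville's inequality and a union bound show that, with probability at least $1-1/n$, for all $j,f,s$,

$$2\sum_{i<s}y_i\xi_i\le\frac14\sum_{i<s}y_i^2+8\log(n^2|\mathcal F|).$$

Using (4) and $2|y_i|\zeta_j\le y_i^2/4+4\zeta_j^2$, we get

$$\mathcal L_{j,s}(f)-\mathcal L_{j,s}(f_j^\circ)\ge\sum_{i<s}\big(y_i^2-2y_i\xi_i-2|y_i|\zeta_j\big)\ge\frac12\sum_{i<s}y_i^2-\beta_j .$$

Taking $f$ to be a minimizer of $\mathcal L_{j,s}$ shows that $f_j^\circ\in\mathcal C_{j,s}$. For $f\in\mathcal C_{j,s}$ the left side is at most $\beta_j$, which gives the second claim. ∎

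### 3) Proof of Lemma 3

Call the $s$-th summand $e_s$, and fix $\epsilon\in[1/n,1]$. We count the indices with $e_s>\epsilon$.

Place these indices, in increasing order, into $\lfloor4B/\epsilon^2\rfloor+1$ bins. Index $s$ goes into a bin whose current members $i$ satisfy

$$\sum_i\big(f_s(x_i)-f^\circ(x_i)\big)^2\le\epsilon^2/4. \tag{5}$$

Such a bin exists because the sum over all bins is at most $B$.

Let $\rho_s$ and $\rho^\circ$ be the parameter vectors of $f_s$ and $f^\circ$. Define $\delta_s=\log\rho_s-\log\rho^\circ$ coordinatewise, and $u_i=f^\circ(x_i)\,x_i$. Then $\|\delta_s\|^2\le d\log^2Q$, $\|u_i\|^2\le d$, and

$$u_i^\top\delta_s=f^\circ(x_i)\log\frac{f_s(x_i)}{f^\circ(x_i)}.$$

Consider the bin that receives $s$. Each earlier member $i$ has $f^\circ(x_i)\ge e_i>\epsilon$. By (5), the ratio $f_s(x_i)/f^\circ(x_i)$ therefore lies in $[1/2,3/2]$. Since $|\log(1+y)|\le2|y|$ for $|y|\le1/2$, we obtain

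$$\sum_i(u_i^\top\delta_s)^2\le\epsilon^2.$$

On the other hand, $|\log(1+y)|\ge\min\{|y|,1\}/2$ for all $y>-1$, so

$$|u_s^\top\delta_s|\ge e_s/2>\epsilon/2.$$

Let $\nu=\epsilon^2/(d\log^2Q)$ and $\Sigma=\nu I+\sum_iu_iu_i^\top$, where the sum runs over the earlier members of the bin. Then $\|\delta_s\|_\Sigma^2\le2\epsilon^2$, and Cauchy–Schwarz gives $\|u_s\|_{\Sigma^{-1}}^2\ge1/8$. Each new member thus multiplies $\det\Sigma$ by at least $9/8$.

Bounding the determinant by the trace, a bin of size $m$ satisfies

$$(9/8)^m\le(1+n/\nu)^d\le Q^{6d},$$

so $m\le51d\log Q$. There are at most $5B/\epsilon^2$ bins. Hence

$$\sum_se_s\le1+\int_{1/n}^1\min\Big\{n,\frac{255Bd\log Q}{\epsilon^2}\Big\}\,d\epsilon\le1+32\sqrt{Bdn\log Q}.\qquad∎$$

### 4) Proof of Theorem 1(a) and (b)

We use the following result [4, Theorem 2]. For ridge regression with regularizer $\ell I$ and conditionally $R$-sub-Gaussian noise, with probability at least $1-\delta$, for all $s$,

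$$\|\hat\theta_s-\theta\|_{A_s}\le R\sqrt{\log\frac{\det A_s}{\det(\ell I)}+2\log\frac1\delta}+\sqrt\ell\,\|\theta\|_2 .$$

Here $R=\sqrt\ell/2$, $\|\theta\|_2\le\sqrt d$, and the determinant ratio is at most $n^d$. For $\delta=1/n$, the right side is at most $D_n$.

Next, fix an arm, a frequency and a sample count $m$. By Hoeffding's inequality for the real and imaginary parts, the empirical characteristic function has squared error above $\tau$ with probability at most $4e^{-m\tau/4}$. A union bound gives, with probability at least $1-1/n$,

$$\big|\hat\phi_{j,s}(x)-\mathbb Ee^{\mathrm it_jx^\top Y}\big|^2\le\tau_s(x)\quad\text{for all }j,s,x\text{ with }T_x(s)\ge1.$$

This implies

$$h_j(x)\le2|\hat\phi_{j,s}(x)|^2+2\tau_s(x)\le4h_j(x)+6\tau_s(x). \tag{6}$$

Work on these two events and the event of Lemma 2. Their failure contributes at most $3\ell$ to the expected regret.

For either sign of $\lambda$, Lemma 2, (4) and (6) give $\lambda\tilde h_{j,s}(x)\le\lambda h_j(x)+\zeta_j$. Writing $\bar\zeta=\sum_{j\in J}\omega_j\zeta_j$, we conclude that

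$$I_s(x)\ge\tilde\mu_x-P\bar\zeta\quad\text{for all }x. \tag{7}$$

Let $f_{j,s}\in\mathcal C_{j,s}$ attain, at $x_s$, the minimum in step 3 or the maximum in step 4. Put

$$e_{j,s}=\min\{|f_{j,s}(x_s)-f_j^\circ(x_s)|,\ f_j^\circ(x_s)\}.$$

If $\lambda\ge0$, then nonnegativity of $f_{j,s}$ gives

$$h_j(x_s)-\tilde h_{j,s}(x_s)\le e_{j,s}+\zeta_j.$$

If $\lambda<0$, then by (6), with all functions evaluated at $x_s$,

$$\tilde h_{j,s}-h_j\le\min\{|f_{j,s}-f_j^\circ|+\zeta_j,\ 3h_j+6\tau_s,\ 1\}\le3e_{j,s}+3\zeta_j+\min\{1,6\tau_s\}.$$

Combining these bounds with (7), Lemma 1 and the choice of $x_s$ yields

$$\mu_*-\mu_{x_s}\le\frac{2(1+P)}n+2P\bar\zeta+2D_n\|x_s\|_{A_s^{-1}}+P\sum_{j\in J}\omega_je_{j,s}+P\,\mathbf 1\{\lambda<0\}\min\{1,6\tau_s(x_s)\}. \tag{8}$$

We sum (8) over the epochs, each of which has at most two rounds.

- The first two terms contribute $O(1+P)$.
- Since $\|x_s\|_{A_s^{-1}}\le1$, we have $\|x_s\|^2_{A_s^{-1}}\le2\log(\det A_{s+1}/\det A_s)$. These squares therefore sum to at most $2d\log(1+n)$. By Cauchy–Schwarz, the third term contributes $O(d\sqrt{\ell n}\log n)$.
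- Lemma 3 applies with $B=4\beta_j=O(d\log Q)$. The fourth term contributes $O(Pd\sqrt n\log Q)$.
- Summing a harmonic series for each arm, the last term contributes $O(PK\log^2(Kn))$. It is present only when $\lambda<0$.

Substituting $P=\sqrt{\ell\log(dn)}$ proves (a) and (b). ∎

### 5) Proof of Theorem 1(c)

Let $M=\lceil n^{1/3}\rceil$, $d'=dM$, $Q=d'n$ and $\ell=d$. The proof of Lemma 1 and the analysis of $\hat\theta_s$ remain valid for $x\in[0,1]^d$.

Round $x$ down coordinatewise to $\bar x$ on the grid of mesh $1/M$. Encode $\bar x$ as a vector in $\{0,1\}^{d'}$ whose coordinate $(i,m)$ indicates that $\bar x_i=m/M$. Then $h_j(\bar x)=\prod_i|\mathbb Ee^{\mathrm it_j\bar x_iY_i}|^2$ is a product function of the encoding. If $Y'$ is an independent copy of $Y$, then

$$|h_j(x)-h_j(\bar x)|\le t_j\,\mathbb E|(x-\bar x)^\top(Y-Y')|\le t_j\sqrt d/M.$$

Run steps 2 and 3 with the class $\mathcal F$ in dimension $d'$, applied to the encodings, and with $\zeta_j=1/n+t_j\sqrt d/M$. Then (4), Lemma 2 and (8) hold with these values of $\zeta_j$.

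Lemma 3 in dimension $d'$ gives

$$\sum_se_{j,s}=O\big(d'\sqrt n\log Q+n\zeta_j\sqrt{d'\log Q}\big).$$

Since $\sum_{j\in J}P\omega_jt_j=O(\log n)$, we have $P\bar\zeta=O(P/n+\sqrt d\log n/M)$. Summing (8) gives

$$\mathbb ER_n=O\Big(\big(d^{3/2}M\sqrt n+dn/\sqrt M\big)\log^{3/2}(dn)\Big),$$

which is the stated bound. ∎

## Appendix B. Proofs of the lower bounds and corollaries

### 1) Proof of Theorem 2(a)

Let $\epsilon=\sqrt{L/n}/(4\pi)$. The common link has reward zero, and all other links have density $f(z)=4\sin^2(2\pi z)$ on $[0,1/2]$. In instance $y\in\{1,2\}^L$, add $\epsilon$ to the reward of link $y_i$ in stage $i$, for each $i$.

Adding $\epsilon$ to a nonnegative reward adds $\epsilon$ to (1). The gap of a route is therefore $\epsilon$ times the number of stages in which it differs from $y$.

Since $\|(\sqrt f)'\|_2^2=4\pi^2$, the Hellinger affinity between $f$ and its translate by $t$ is at least $1-2\pi^2t^2$. Changing one coordinate of $y$ translates the reward of each route by at most $\epsilon$. Such a translation can be produced by translating each of the $L$ summands by at most $\epsilon/L$. By data processing, the two laws of any route have affinity at least $1-2\pi^2\epsilon^2/L$.

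By induction over rounds, the laws of the two histories have affinity at least $1-2\pi^2n\epsilon^2/L=7/8$. Their total variation distance is then at most $1/2$. Averaged over $y$, the recommendation is thus wrong in each stage with probability at least $1/4$. Hence $\mathfrak S_n\ge\epsilon L/4$. ∎

### 2) The hard instances for Theorem 2(b) and (c)

Let $g_k$ be the density of the sum of $k$ independent uniform variables on $[0,1]$. For a trigonometric polynomial $q(z)=\sum_j\hat q_je^{2\pi\mathrm ijz}$, put $\|q\|_A=\sum_j|\hat q_j|$. Let $q\circ q'$ be the polynomial with coefficients $\hat q_j\hat q_j'$.

The Fourier transform of $g_k$ has a zero of order $k$ at each $2\pi j\ne0$. So if $q\ge0$, $\hat q_0=1$ and $k\ge2$, then $g_kq$ is a probability density with mean $k/2$.

**Lemma 4** (*Links as filters*). For $m\ge k$,

$$\big\|(g_mq)*(g_kq')-g_{m+k}\,(q\circ q')\big\|_1\le2^{-k}\|q\|_A\|q'\|_A .$$

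*Proof.* Let $\chi_j(z)=e^{2\pi\mathrm ijz}\mathbf 1_{[0,1]}(z)$, so that $g_k(z)e^{2\pi\mathrm ijz}=\chi_j^{*k}(z)$. When the convolution is expanded, the terms with equal frequencies sum to $g_{m+k}(q\circ q')$.

For $j\ne j'$, direct integration gives

$$|\chi_j*\chi_{j'}(z)|=\frac{|\sin(\pi(j-j')z)|}{\pi|j-j'|}\,\mathbf 1_{[0,2]}(z).$$

Its integral is at most $4/\pi^2<1/2$. Hence $\|\chi_j^{*m}*\chi_{j'}^{*k}\|_1\le2^{-k}$, which bounds the remaining terms. ∎

Fix $k\ge2$, and let $N=k(L+1)$. We build route rewards in $[0,3N]$ and rescale them later. Write

$$q_{a,\gamma}(z)=1+a\sin2\pi z+\gamma\sin4\pi z .$$

Take $p,\eta>0$ with $p+\eta<1$, and $|a_0|,|\gamma_0|\le1/2$. Give the common link the density

$$(1-p-\eta)\,g_k(z)+\eta\,(g_kq_{a_0,\gamma_0})(z-N)+p\,g_k(z-2N).$$

There is one instance for each route $y$. In it, the $L$ stage links on $y$ have density $g_kq^\star$, and all other stage links have density $g_kq$. The patterns are as follows.

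- **For part (b),** take $a_0=0$ and $q=1$. Let $q^\star$ be the Fejér kernel $\sum_{|j|\le L}\big(1-\frac{|j|}{L+1}\big)e^{4\pi\mathrm ijz}$.
- **For part (c),** take $q=1+\cos2\pi z$ and $q^\star=q+\frac12\cos4\pi z=\frac14+(\frac12+\cos2\pi z)^2$.

In both cases the patterns are even and nonnegative, with $A$-norm at most $L+2$. They satisfy $\hat q_1=\hat q_1^\star$ and $\hat q_2=0$.

Define $a=a_0(\hat q_1)^L$ and $\gamma=\gamma_0(\hat q_2^\star)^L$. In part (b), $a=0$, and every $|\gamma|\le1/6$ is attainable because $(L/(L+1))^L\ge1/3$. In part (c), every $|a|\le2^{-L-1}$ and $|\gamma|\le4^{-L}/2$ is attainable. In these ranges, $|a|+|\gamma|\le1/2$.

Let $F_{p,a,\gamma}$ be the law with density

$$(1-p-\eta)\,g_N(z)+\eta\,(g_Nq_{a,\gamma})(z-N)+p\,g_N(z-2N).$$

Apply Lemma 4 once per stage to each of the three components of the common link. The intermediate patterns have $A$-norm at most 2, and convolution with a probability density does not enlarge earlier errors. With $\sigma=2L(L+2)2^{-k}$, we obtain the following.

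> **(P)** In instance $y$, the law of route $y$ is within $L^1$ distance $\sigma$ of $F_{p,a,\gamma}$. The law of every other route is within $\sigma$ of $F_{p,a,0}$.

All routes have the same mean, as claimed in Remark 1.

### 3) The advantage of the hidden route

Write $\mu(F)$ for the value (1) of a law $F$. From here on, constants may depend on $w$ and on nothing else.

**Lemma 5** (*Value gap*). In each case below, there are $\eta,c_1,c_2\in(0,1/2]$ and $N_0$ such that the statement holds for $N\ge N_0$.

(b) If $w$ is not concave and $0<t\le1/6$, there are $p\in(0,1-\eta)$ and $\gamma\in\{\pm t\}$ with

$$\mu(F_{p,0,\gamma})-\mu(F_{p,0,0})\ge c_1t^2N^{-1/2}.$$

(c) If $w$ is not of the form (2) and $0<t\le c_24^{-L}N^{-1/2}$, there are $p\in(0,1-\eta)$, $a\in\{0,\pm2^{-L-1}\}$ and $\gamma\in\{\pm t\}$ with

$$\mu(F_{p,a,\gamma})-\mu(F_{p,a,0})\ge c_1t\,4^{-L}N^{-1}.$$

*Proof. Step 1: smoothing.* A continuous function whose distributional second derivative is nonpositive is concave. One whose distributional third derivative vanishes is a polynomial of degree at most two, and the weight functions of this kind are exactly (2).

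Nonnegative test functions span all test functions. Hence there is a smooth probability density $\psi$, compactly supported in $(0,1)$, with $\int\psi''w>0$ in case (b) and $\int\psi'''w\ne0$ in case (c). For a sufficiently small fixed $\eta>0$, the function

$$v(s)=\int\psi(p)\,w(p+\eta s)\,dp,\qquad s\in[0,1],$$

is well defined and smooth. By continuity, $v''>0$ on $[0,1]$ in case (b), and $v'''$ has no zero on $[0,1]$ in case (c).

Write $g=g_N$, and define

$$G(z)=\int_z^Ng,\qquad U(z)=\int_z^Ng(u)\sin2\pi u\,du,\qquad V(z)=\int_z^Ng(u)\sin4\pi u\,du.$$

For $|a|+|\gamma|\le1$, the function $G+aU+\gamma V$ is a survival function, so it takes values in $[0,1]$. The survival function of $F_{p,a,\gamma}$ equals $p+\eta(G+aU+\gamma V)(z-N)$ on $[N,2N]$. Elsewhere it does not depend on $(a,\gamma)$. Thus

$$\int\psi(p)\big[\mu(F_{p,a,\gamma})-\mu(F_{p,a,0})\big]dp=W(a,\gamma)-W(a,0),$$

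where $W(a,\gamma)=\int_0^Nv(G+aU+\gamma V)\,dz$. Some $p$ does at least as well as the average. It therefore suffices to prove the bounds for $W$.

*Step 2: two integrals.* Let $N\ge4$. Fourier inversion gives $\|g\|_\infty=O(N^{-1/2})$. Since $g$ is unimodal, $\|g'\|_1=O(N^{-1/2})$. From $g''=g'_{\lfloor N/2\rfloor}*g'_{\lceil N/2\rceil}$ we get $\|g'\|_\infty\le\|g''\|_1=O(N^{-1})$.

By Chebyshev's inequality, an interval of length $\sqrt N$ carries at least $2/3$ of the mass of $g$. Together with Hölder's inequality and the bound on $\|g\|_\infty$, this gives

$$\int g^2\asymp N^{-1/2},\qquad\int g^3\asymp N^{-1}.$$

Integrating by parts twice gives, uniformly on $[0,N]$,

$$U(z)=\frac{g(z)\cos2\pi z}{2\pi}+O(N^{-1}),\qquad V(z)=\frac{g(z)\cos4\pi z}{4\pi}+O(N^{-1}). \tag{9}$$

If $h$ is continuously differentiable and vanishes at $0$ and $N$, then $|\int_0^Nh(z)\cos(2\pi jz)\,dz|\le\|h'\|_1$ for $j\ge1$. We apply this to $h=g^2$, for which $\|h'\|_1=O(N^{-1})$, and to $h=v'''(G)g^3$, for which $\|h'\|_1=O(N^{-3/2})$. We also use

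$$\cos^24\pi z=\tfrac12+\tfrac12\cos8\pi z,\qquad\cos^22\pi z\,\cos4\pi z=\tfrac14+\tfrac12\cos4\pi z+\tfrac14\cos8\pi z.$$

With (9), these give

$$\int_0^NV^2=\frac1{32\pi^2}\int g^2+O(N^{-1}), \tag{10}$$

$$\int_0^Nv'''(G)\,U^2V=\frac1{64\pi^3}\int v'''(G)\,g^3+O(N^{-3/2}). \tag{11}$$

For large $N$, the integral in (10) has order $N^{-1/2}$. In case (c), the integral in (11) has absolute value of order $N^{-1}$, because $v'''$ keeps one sign.

*Step 3: case (b).* We have

$$W(0,t)+W(0,-t)-2W(0,0)\ge t^2\,(\min v'')\int_0^NV^2.$$

By (10), one of the two signs gives the claim.

*Step 4: case (c).* Let $a_1=2^{-L-1}$ and

$$\Gamma(a)=\partial_\gamma W(a,0)=\int_0^Nv'(G+aU)\,V\,dz.$$

Taylor's theorem gives

$$\Gamma(a_1)+\Gamma(-a_1)-2\Gamma(0)=a_1^2\int_0^Nv'''(G)U^2V+O\Big(a_1^4\int_0^NU^4|V|\Big).$$

The last integral is $O(N^{-2})$ by (9). By (11), for large $N$ some $a\in\{0,\pm a_1\}$ satisfies $|\Gamma(a)|\ge c\,4^{-L}/N$, where $c>0$ is a constant.

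Take $\gamma=t\operatorname{sign}\Gamma(a)$. Taylor's theorem and (10) give

$$W(a,\gamma)-W(a,0)\ge c\,t\,4^{-L}N^{-1}-Ct^2N^{-1/2}.$$

If $c_2\le c/(2C)$, the second term is at most half the first. ∎

### 4) Proof of Theorem 2(b) and (c)

Let $t$ be the largest value allowed in Lemma 5 that also satisfies $t^2\le K/(16n)$. Take $p,a,\gamma$ from that lemma, with $a=0$ in case (b).

Divide all link rewards by $3N$. Then (A2) holds, route totals lie in $[0,1]$, and all values are divided by $3N$. Let $F_1$ and $F_0$ be the rescaled versions of $F_{p,a,\gamma}$ and $F_{p,a,0}$. By Lemma 5, the gap $\Delta=\mu(F_1)-\mu(F_0)$ satisfies

$$n\Delta\ge\begin{cases}cN^{-3/2}\min\{n,K\}&\text{in case (b)},\\[2pt] c\,16^{-L}N^{-5/2}\min\{n,\sqrt{Kn}\}&\text{in case (c)}.\end{cases} \tag{12}$$

Since $L+1\le2^L\le K$, we have $\Delta\ge c/(nK^4(kK)^{5/2})$ and $\sigma\le2K^22^{-k}$. Choosing $k=\lceil C\log(Kn)\rceil$ with $C$ large therefore ensures that

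$$N\ge N_0,\qquad n\sigma\le1/8,\qquad2H\sigma^\alpha\le\Delta/2.$$

By (P) and (A1), route $y$ beats every other route in instance $y$ by at least $\Delta-2H\sigma^\alpha\ge\Delta/2$.

Fix an algorithm. Let $\mathbb P_0$ be the law of its history when every arm has law $F_0$. Let $\mathbb P_y$ be the law when arm $y$ has law $F_1$ and the others have law $F_0$. Since $q_{a,\gamma}\ge1/2$,

$$\mathrm{KL}(F_0\|F_1)\le\chi^2(F_0\|F_1)\le2t^2.$$

Let $T_y$ be the number of plays of $y$. The chain rule and Pinsker's inequality give

$$\mathbb P_y(\hat x=y)\le\mathbb P_0(\hat x=y)+t\sqrt{\mathbb E_0T_y}.$$

Averaging over $y$ and using $\sum_yT_y=n$,

$$\frac1K\sum_y\mathbb P_y(\hat x=y)\le\frac1K+t\sqrt{\frac nK}\le\frac34 .$$

By (P) and a coupling round by round, the law of the history in the actual instance $y$ is within total variation distance $n\sigma\le1/8$ of $\mathbb P_y$. So in some instance, $\hat x\ne y$ with probability at least $1/8$.

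Hence $\mathfrak S_n\ge\Delta/16$. Both claims follow from (12) and $N=O(\Lambda)$. ∎

### 5) Proofs of Corollaries 1 and 2

*Corollary 1.* Here $K=L^L$, so $d$, $\ell$, $\log n$ and $16^L$ are all $K^{o(1)}$. Also $n\ge L$ for large $L$. The lower bounds in the three rows follow from Theorem 2(a), Theorem 2(a) and (b), and Theorem 2(c), respectively.

Theorem 1 gives the first two upper bounds. For the third, [1, Corollary 1] shows that W-UCB has expected regret $O(\ell\sqrt{Kn\log n})$ when $w$ is Lipschitz and rewards lie in $[0,\ell]$. Trivially, $R_n\le\ell n$ as well. Inequality (3) transfers all these bounds to both objectives. ∎

*Corollary 2.* Theorem 1(c) shows that (iii) implies (ii), and (ii) clearly implies (i).

Assume (i). Consider two parallel links with Bernoulli rewards of parameters $p$ and $p'$, in either order, where $|p-p'|\le1/(2n)$. The two laws of the history are within total variation distance $1/2$, so

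$$\mathfrak R_n\ge n|w(p)-w(p')|/4.$$

Thus $|w(p)-w(p')|=O(n^{-c})$ whenever $|p-p'|\le1/(2n)$. This means that $w$ satisfies (A1).

If (iii) failed, then Theorem 2(b) or (c) would apply. On $\mathcal N(L,L)$ with $n=K$, it would give $\mathfrak R_n\ge n^{1-o(1)}$ while $d=n^{o(1)}$. This contradicts (i). ∎
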